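# A Short Proof That Team-Maxmin Equilibrium Is Polynomial-Time Computable in Unique-Path Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum two-player extensive-form games with perfect recall can be solved by linear programming. When one side is a team whose members randomize independently, the natural solution is a Team-Maxmin Equilibrium (TME), which is hard to compute in general. Zhang, An, and Subrahmanian showed that the problem is polynomial under their unique-path property: every team information set with at least two actions is reached by a single joint sequence of the team. We give a short, self-contained proof of this theorem. It covers all finite zero-sum perfect-recall games with this property, given as explicit trees with rational data, with chance moves, one adversary, and a team of any size. The proof attaches one variable per side to each node of the tree. It needs no correlation plans, no transformation of the game, and no theorem about two-player games. Its only outside ingredients are the duality and polynomial-time solvability of linear programs.

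## 1 Introduction

Computing optimal play under imperfect information is a basic problem in AI. For zero-sum two-player Extensive-Form Games (EFGs) with perfect recall, a change of variables solves it. Action probabilities are replaced by their products along paths, which leads to the sequence form and a linear program [Romanovskii, 1962; Koller and Megiddo, 1992; von Stengel, 1996].

This paper concerns games in which several players share one utility function and face an adversary, but randomize independently. Their best guarantee is attained in a Team-Maxmin Equilibrium (TME) [von Stengel and Koller, 1997]. Finding a TME is FNP-hard [Celli and Gatti, 2018]. Zhang *et al.* [2022, Theorem 1] showed that it takes polynomial time in games with the *unique-path property*.

Their argument indexes the team's strategy by "relevant" tuples of sequences. It defines a space $\mathcal X$ of multilinear correlation plans and encloses it in a multiplayer version $\mathcal Y$ of the polytope of von Stengel and Forges [2008]. It then argues that this relaxation is exact under the unique-path property.¹

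The shortest alternative we know adapts the argument of Celli and Gatti [2018, Theorem 2] for teams that can communicate. One removes the forced moves and merges the team into one player. One then checks that the members' sequences are always interleaved in the same way, so that this player has perfect recall. Finally, one invokes the sequence-form theorem and translates the solution back. The reduction is routine, but all of the linearization lies inside the invoked theorem, so a complete proof must contain both.

**Contributions.** *First*, we prove the theorem on the original tree, with about the effort that the two-player case alone requires. We approximate the team's strategy space from the inside, by a polytope with one coordinate per node. In every game, a point of this polytope becomes a strategy after one division per action. The unique-path property is needed only for the opposite inclusion, which amounts to the fact that two products with the same factors are equal. Relevant tuples, the relaxation, the merged game, and the interleaving argument all drop out. *Second*, as a supplement that the main proof does not use, we determine exactly when this polytope captures all strategies of a team of perfect-recall players.

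The ingredients have earlier sources. Path products and the dual pair of linear programs come from the sequence form. Flow constraints on nodes are standard for perfect-information decision problems [Zhang *et al.*, 2023, Eq. (1)], and the diagonal payoff matrix appears, for example, in [Carminati *et al.*, 2026]. Equating variables across indistinguishable nodes is the nonanticipativity constraint of stochastic programming [Rockafellar and Wets, 1991]. Gimbert *et al.* [2025] exploit the fact that path products ignore the order of moves. Our contribution is to combine these ideas into a direct proof.

¹ Their detailed proofs are in a separate supplement, which we have not consulted. We compare with the route laid out in their paper and use none of its propositions.

## 2 Preliminaries

An **EFG** is played on a finite tree with node set $V$, root $\rho$, and leaves $Z$. Each nonterminal node belongs to chance or to one of the players $1,\dots,n$. Action $a$ leads from node $h$ to its child $ha$. Each player's nodes are partitioned into information sets. All nodes of an information set $I$ have the same actions $\psi(I)$, and different information sets have disjoint action sets.

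The sequence $\mathrm{seq}_i(h)$ lists the actions of player $i$ on the path to $h$. We assume *perfect recall*: $\mathrm{seq}_i$ is constant on each information set of player $i$.

The team is $T=\{1,\dots,n-1\}$, and player $n$ is the adversary. At a leaf $z$, each team member receives $u_T(z)/(n-1)$ and the adversary receives $-u_T(z)$. Let $c(z)$ be the product of the chance probabilities on the path to $z$. The input lists the tree explicitly, with rational utilities and chance probabilities.

The two *sides* are $T$ and $\{n\}$. A *choice set* of a side $S$ is an information set that belongs to a member of $S$ and has at least two actions. Let $C_S$ be the union of the choice sets of $S$. The game has the **unique-path property** if the joint sequence $(\mathrm{seq}_i(h))_{i\in T}$ is constant on every choice set of $T$. Nothing further is required of information sets with one action.

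A *strategy* $\beta$ of a side $S$ assigns a probability distribution $(\beta(a))_{a\in\psi(I)}$ to each choice set $I$ of $S$. A team strategy is thus exactly a profile of independent behavioral strategies. Its *reach vector* $r^\beta\in[0,1]^V$ is defined by

$$
r^\beta(\rho)=1,\qquad
r^\beta(ha)=\begin{cases}\beta(a)\,r^\beta(h)&\text{if }h\in C_S,\\ r^\beta(h)&\text{otherwise.}\end{cases}
\tag{1}
$$

So $r^\beta(h)$ is the product of the probabilities of the choices that $S$ makes on the path to $h$. We write $\mathcal R_S$ for the set of reach vectors of $S$, and abbreviate the subscript $\{n\}$ to $n$.

If the team plays $\beta$ and the adversary plays $\gamma$, the team's expected utility is

$$
U(\beta,\gamma)=\sum_{z\in Z}u_T(z)\,c(z)\,r^\beta(z)\,r^\gamma(z)=(r^\beta)^\top W r^\gamma .
\tag{2}
$$

Here $W$ is the diagonal matrix with entry $u_T(z)c(z)$ at each leaf $z$ and $0$ at all other nodes.

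A **TME** is a Nash equilibrium $(\beta^*,\gamma^*)$ in which $\beta^*$ maximizes $\min_\gamma U(\beta,\gamma)$. It is a best Nash equilibrium for the team, since every Nash equilibrium $(\beta,\gamma)$ has utility $\min_{\gamma'}U(\beta,\gamma')$.

We use two facts about **linear programs** [Khachiyan, 1979; Schrijver, 1986].

- *Duality.* If a linear program has an optimal solution, its dual is feasible. If a linear program and its dual are both feasible, both have optimal solutions, with the same value.
- *Efficiency.* If a linear program with rational data has an optimal solution, a rational one can be found in time polynomial in its encoding length.

## 3 Using Node Plans to Represent Strategies

Eq. (2) is bilinear in the reach vectors, so it remains to describe these vectors by linear constraints. A *node plan* of a side $S$ is a vector $x\in\mathbb R^V$ with $x\ge0$ such that

$$
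\begin{align}
x(\rho)&=1, \tag{3a}\\
x(ha)&=x(h) &&\text{for } h\notin C_S \text{ and each action } a \text{ at } h, \tag{3b}\\
\textstyle\sum_{a}x(ha)&=x(h) &&\text{for } h\in C_S, \tag{3c}\\
x(ha)&=x(h'a) &&\text{for } h,h' \text{ in a choice set } I \text{ of } S \text{ and } a\in\psi(I). \tag{3d}
\end{align}
$$

Weight is split where $S$ has a choice and copied everywhere else. By Eq. (3d), an action carries the same weight throughout its information set. Let $\mathcal P_S$ be the set of node plans. It suffices to impose Eq. (3d) for one fixed $h'$ in each choice set, so $\mathcal P_S$ is described by $O(|V|)$ constraints.

To read a strategy from a node plan $x$, take any node $h$ of a choice set $I$ and put, for $a\in\psi(I)$,

$$
\beta(a)=\begin{cases}x(ha)/x(h)&\text{if }x(h)>0,\\ 1/|\psi(I)|&\text{if }x(h)=0.\end{cases}
\tag{4}
$$

This step does not need the unique-path property. (All proofs are given in full in the Appendix.)

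**Proposition 1.** *For either side $S$ and every $x\in\mathcal P_S$, Eq. (4) defines a strategy $\beta$ with $r^\beta=x$. Hence $\mathcal P_S\subseteq\mathcal R_S$.*

## 4 Games in Which Node Plans Are Exact

We now obtain the opposite inclusion and the theorem, and then show how far the representation extends.

### 4.1 Solving Unique-Path EFGs

A reach vector can violate only Eq. (3d). It cannot do so if its side reaches all nodes of a choice set through the same actions.

**Proposition 2.** *In every perfect-recall EFG, $\mathcal R_n\subseteq\mathcal P_n$. If the game has the unique-path property, then also $\mathcal R_T\subseteq\mathcal P_T$.*

Write $\mathcal P_T=\{x\ge0:Ex=e\}$ and $\mathcal P_n=\{y\ge0:Fy=f\}$. The algorithm solves the following pair of mutually dual linear programs, in which $p$ and $q$ are free:

$$
\begin{align}
\max_{x,q}\ f^\top q\quad&\text{subject to}\quad F^\top q\le Wx,\quad Ex=e,\quad x\ge0, \tag{5a}\\
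\min_{y,p}\ e^\top p\quad&\text{subject to}\quad E^\top p\ge Wy,\quad Fy=f,\quad y\ge0. \tag{5b}
\end{align}
$$

It then applies Eq. (4) to the optimal $x$ and $y$.

**Theorem 1** (Zhang *et al.*, 2022)**.** *Consider a finite zero-sum perfect-recall EFG between a team and one adversary, given as an explicit tree with rational data. If it has the unique-path property, a TME can be computed in polynomial time.*

The output is exact and includes the adversary's strategy. The number of players is part of the input. The appeal to linear programming is inherent in the statement, because the theorem covers matrix games, and solving these is equivalent to linear programming [Adler, 2013].

Indexing by nodes also avoids a difficulty with relevant tuples. Let player 1 choose $a$ or $b$ at the root, and let player 2 choose $c$ or $d$ after $a$. This game has the unique-path property. With $\phi$ denoting the empty sequence, the multilinear plans of Zhang *et al.* [2022] satisfy

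$$x(a,c)=x(a,\phi)\,x(\phi,c).$$

These three coordinates can all be $0$ or all be $1$, but they cannot all be $1/2$. So $\mathcal X$ is not convex, and the equality $\mathcal X=\mathcal Y$ in their Proposition 4 cannot hold literally in all coordinates. The tuple $(\phi,c)$ is not the joint sequence of any node, so it never occurs in a node plan. Their theorem is unaffected.

### 4.2 A Boundary for Convexity

Let $D(h)$ be the set of actions taken at choice sets of the team on the path to $h$. The next result says that node plans capture the team's reach vectors whenever those vectors form a convex set. Its necessity part follows the idea of Kuhn's [1953] theorem that perfect recall is needed for behavioral strategies to replace mixed ones.

**Proposition 3.** *In every perfect-recall EFG, the following are equivalent:*

1. *$D$ is constant on each choice set of the team;*
2. *$\mathcal R_T=\mathcal P_T$;*
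3. *$\mathcal R_T$ is convex.*

The proof of Theorem 1 uses the unique-path property only through $\mathcal R_T=\mathcal P_T$. The theorem therefore remains true with condition 1 in its place.

Condition 1 is slightly weaker because it ignores forced moves. For example, let player 1 observe a coin and make a forced move, and let player 2 then choose between two actions without observing the coin. Two joint sequences reach player 2's information set, but $D$ is empty at both nodes.

Proposition 3 concerns the geometry of the strategy space. It does not assert that games violating condition 1 are hard to solve.

## 5 Conclusions

We have given a direct proof that a TME can be computed in polynomial time in explicitly given zero-sum perfect-recall games with the unique-path property. The proof consists of two short inclusions between node plans and reach vectors, followed by linear programming duality. The same representation works precisely when the team's reach vectors form a convex set.

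## Appendix: Proofs

**Proof of Proposition 1.** Let $I$ be a choice set of $S$. By Eq. (3d), the nonnegative numbers $x(ha)$, $a\in\psi(I)$, do not depend on $h\in I$. By Eq. (3c), their sum is $x(h)$. So Eq. (4) defines a probability distribution that does not depend on $h$.

Moreover, $x(ha)=\beta(a)x(h)$ for every $h\in I$. This is Eq. (4) when $x(h)>0$, and both sides vanish when $x(h)=0$. Together with Eqs. (3a) and (3b), this is the recursion (1), so $x=r^\beta$. ∎

**Proof of Proposition 2.** By Eq. (1), a reach vector $r^\beta$ of a side $S$ is nonnegative and satisfies Eqs. (3a)–(3c). Let $h,h'$ lie in the same choice set of $S$. Every member of $S$ has the same sequence at $h$ as at $h'$, by perfect recall if $S=\{n\}$ and by the unique-path property if $S=T$. Thus $r^\beta(h)$ and $r^\beta(h')$ are products of the same factors, and are equal. Multiplying by $\beta(a)$ gives Eq. (3d). ∎

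**Proof of Theorem 1.** By Propositions 1 and 2, $\mathcal P_T=\mathcal R_T$ and $\mathcal P_n=\mathcal R_n$. In particular, both polyhedra are nonempty and bounded. For a fixed $x\in\mathcal P_T$, the program $\min_{y\in\mathcal P_n}y^\top Wx$ therefore has an optimum, so its dual constraint $F^\top q\le Wx$ has a solution. Hence Program (5a) is feasible, and symmetrically so is Program (5b).

By duality, they have optimal solutions $(x^*,q^*)$ and $(y^*,p^*)$ with a common value $v$. For all $x\in\mathcal P_T$ and $y\in\mathcal P_n$,

$$
x^\top Wy^*\le x^\top E^\top p^*=e^\top p^*=v=f^\top q^*=y^\top F^\top q^*\le y^\top Wx^*.
$$

Let $\beta^*$ and $\gamma^*$ be the strategies obtained from $x^*$ and $y^*$ by Eq. (4). Their reach vectors are $x^*$ and $y^*$, and every reach vector is a node plan. So Eq. (2) gives

$$
U(\beta,\gamma^*)\le v\le U(\beta^*,\gamma)\qquad\text{for all strategies }\beta,\gamma.
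$$

It follows that $U(\beta^*,\gamma^*)=v$ and that no player gains by deviating. Also, $\beta^*$ guarantees $v$, while no team strategy earns more than $v$ against $\gamma^*$. Thus $(\beta^*,\gamma^*)$ is a TME.

The two programs have $O(|V|)$ variables and constraints. Up to sign, each coefficient is $0$, $1$, or a product $u_T(z)c(z)$ of at most $|V|$ input numbers. They can therefore be built and solved in polynomial time, and Eq. (4) adds one division per action. ∎

**Proof of Proposition 3** (not needed for Theorem 1)**.** By perfect recall, no path meets an information set twice, since its owner would have a longer sequence at the second visit. Hence $r^\beta(h)=\prod_{a\in D(h)}\beta(a)$ for every team strategy $\beta$. Under condition 1, the proof of Proposition 2 gives $\mathcal R_T\subseteq\mathcal P_T$, and Proposition 1 then gives condition 2. Condition 2 implies condition 3 because $\mathcal P_T$ is a polyhedron.

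Suppose that condition 1 fails. Then some team choice set $I$ contains nodes $h,h'$ with an action $b\in D(h)\setminus D(h')$. Let $J$ be the choice set at which $b$ is played. No action of $I$ lies in $D(h)\cup D(h')$, so $J\ne I$. Take distinct $a,a'\in\psi(I)$ and define two team strategies:

- $\beta$ plays $a$ at $I$ and is uniform elsewhere;
- $\beta'$ plays $a'$ at $I$, is uniform on $\psi(J)\setminus\{b\}$ at $J$, and is uniform elsewhere.

Let $x=(r^\beta+r^{\beta'})/2$. Then $x(h)>0$ because $r^\beta(h)>0$, and $x(ha')=0$ because $\beta(a')=\beta'(b)=0$. A strategy with reach vector $x$ would therefore give $a'$ probability $0$. But $x(h'a')\ge r^{\beta'}(h'a')/2>0$. So $x\notin\mathcal R_T$, and condition 3 fails. ∎

## References

[Adler, 2013] Ilan Adler. The equivalence of linear programs and zero-sum games. *International Journal of Game Theory*, 42(1):165–177, 2013.

[Carminati *et al.*, 2026] Luca Carminati, Brian Hu Zhang, Federico Cacciamani, Junkang Li, Gabriele Farina, Nicola Gatti, and Tuomas Sandholm. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841, 2026.

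[Celli and Gatti, 2018] Andrea Celli and Nicola Gatti. Computational results for extensive-form adversarial team games. In *AAAI*, pages 965–972, 2018.

[Gimbert *et al.*, 2025] Hugo Gimbert, Soumyajit Paul, and B. Srivathsan. Simplifying imperfect recall games. In *AAMAS*, 2025. arXiv:2502.13933.

[Khachiyan, 1979] Leonid G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

[Koller and Megiddo, 1992] Daphne Koller and Nimrod Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 4(4):528–552, 1992.

[Kuhn, 1953] Harold W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, pages 193–216. Princeton University Press, 1953.

[Rockafellar and Wets, 1991] R. Tyrrell Rockafellar and Roger J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, 16(1):119–147, 1991.

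[Romanovskii, 1962] I. V. Romanovskii. Reduction of a game with complete memory to a matrix game. *Soviet Mathematics*, 3:678–681, 1962.

[Schrijver, 1986] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[von Stengel, 1996] Bernhard von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246, 1996.

[von Stengel and Forges, 2008] Bernhard von Stengel and Françoise Forges. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, 33(4):1002–1022, 2008.

[von Stengel and Koller, 1997] Bernhard von Stengel and Daphne Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21(1–2):309–321, 1997.

[Zhang *et al.*, 2022] Youzhi Zhang, Bo An, and V. S. Subrahmanian. Correlation-based algorithm for team-maxmin equilibrium in multiplayer extensive-form games. In *IJCAI*, pages 606–612, 2022.

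[Zhang *et al.*, 2023] Brian Hu Zhang, Gabriele Farina, and Tuomas Sandholm. Team belief DAG: Generalizing the sequence form to team games for fast computation of correlated team max-min equilibria via regret minimization. In *ICML*, 2023. arXiv:2202.00789.
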